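\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bL}{\bm{\Lambda}}\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bGam}{\bm{\Gamma}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\hb}{\bar{h}}\newcommand{\cH}{\mathcal{H}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cI}{\mathcal{I}}\newcommand{\dd}{{\rm d}}
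\DeclareMathOperator{\tr}{tr}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\title{High-Power Secrecy Capacity and Equivocation of the Gaussian MIMO
Wiretap Channel with an Arbitrarily Varying Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Gaussian multiple-input multiple-output (MIMO) wiretap
channel in the model of He and Yener. The legitimate channel matrix is
fixed, known, and of rank $r$. The eavesdropper has $m$ noiseless antennas,
whose unknown flat gains may change arbitrarily from one channel use to the
next, independently of the transmitted signal. The pre-log factor of the
secrecy capacity of this channel was known. We determine the secrecy
capacity up to an additive term that vanishes as the power grows, for every
legitimate channel matrix and all $1\le m<r$. For complex channels, it is
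attained by artificial noise that occupies a randomly hopping
$m$-dimensional subspace. For real channels, we obtain the entire
capacity-equivocation region up to a vanishing Hausdorff distance, and
Gaussian artificial noise with a fixed covariance matrix suffices. The
converse proofs rest on two sharp extremal inequalities that compare the
entropy of a random projection of a vector with the entropy of the same
vector in Gaussian noise.
\end{abstract}

\section{Introduction}

The Gaussian multiple-input multiple-output (MIMO) wiretap channel is well
understood when the transmitter knows both channel matrices. Its secrecy
capacity was found in~\cite{KW,OH,LS}. Ekrem and Ulukus~\cite{EU} obtained
its entire capacity-equivocation region, by showing that Gaussian random
variables exhaust the single-letter region of Csisz\'ar and
K\"orner~\cite{CK}. Their optimal code is built from the eavesdropper's
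channel matrix, and so is their converse, which uses channel
enhancement~\cite{WSS} and an extremal inequality. A passive eavesdropper,
however, has no reason to disclose this matrix.

Here we ask which signalling is optimal when only the number $m$ of
eavesdropper antennas is known. We use the model of He and Yener~\cite{HY},
in which the eavesdropper is noiseless and its channel matrix is an
arbitrary function of time, and we answer the question at high power. Let
the legitimate channel have rank $r>m$, and let the diagonal matrix $P\bL$
contain the signal-to-noise ratios of its eigenmodes. For complex channels,
we show that the secrecy capacity, in nats, is
\begin{align}
(r-m)\log P+\log|\bL|-E\log|\bQ^*\bL\bQ|
-\sum_{i=1}^{m}\sum_{j=1}^{r-m}\frac{1}{i+j-1}+o(1)
\end{align}
as $P\to\infty$, where $\bQ$ is a uniformly random $r\times m$ matrix with
orthonormal columns. It is attained by sending $r-m$ data streams and $m$
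noise streams through a randomly changing unitary precoder. For real
channels, which are the setting of~\cite{EU}, we determine the entire
capacity-equivocation region up to a vanishing gap. The optimal scheme is
different in this case: it needs no hopping.

For the converse proofs, we replace the single enhanced channel by a random
path of channels. The path starts at the legitimate user's channel and
approaches a noiseless projection onto a random $m$-dimensional subspace. We
design it so that the output entropy of any input, measured against that of
the optimal artificial noise, decreases on average along the path. This
gives two extremal inequalities, Theorems~\ref{th_ext_complex}
and~\ref{th_ext_real}, which to our knowledge are new.

The closest earlier results are the following. i) He and Yener~\cite{HY}
found the pre-log factor $r-m$ for full-rank channel matrices, using white
artificial noise. Degrees of freedom for multi-user versions of their model
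were found in~\cite{HKY_MAC,HKY_BC}. These results leave the constant term,
and hence the optimal signalling, undetermined. ii) Schaefer and
Loyka~\cite{SL} found the secrecy capacity against an unknown static
eavesdropper with bounded gain, for which a worst-case channel matrix
exists. They point out that the capacity of the model in~\cite{HY} is
unknown. iii) Artificial noise is due to Goel and Negi~\cite{GN}, and
randomized transmit weights were proposed for secrecy in~\cite{LHR}. We
credit the mathematical tools where we use them.

\section{Gaussian MIMO Wiretap Channel with an Arbitrarily Varying
Eavesdropper}

At the $i$th channel use, the legitimate user and the eavesdropper observe
\begin{align}
Y_i&=\bH X_i+N_i \label{ch_Y}\\
Z_i&=\bG_iX_i \label{ch_Z}
\end{align}
respectively. The input $X_i$ has $t$ entries, $\bH$ is a fixed matrix of
rank $r$ known to all parties, and the $N_i$ are independent standard
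Gaussian vectors. Either all quantities are real, and we set $\beta=1/2$, or
all are complex, and we set $\beta=1$. Complex Gaussian vectors are
circularly symmetric, $^*$ is the conjugate transpose, and logarithms are
natural.

The sequence $\bG^n=(\bG_1,\ldots,\bG_n)$ of $m\times t$ matrices is
arbitrary and is known only to the eavesdropper. It may depend on the code,
but not on the message or on the encoder's randomness. If $m\ge r$, the
eavesdropper can reproduce the legitimate channel, and no secrecy is
possible. We therefore assume
\begin{align}
1\le m<r,\qquad d=r-m
\end{align}
Since $\bG_i$ may be zero, there is no common message in this model.

A code consists of a stochastic encoder for a uniformly distributed message
$W$ of rate $R_1$, and a decoder that estimates $W$ from $Y^n$. It satisfies
the covariance constraint
\begin{align}
\frac1n\sum_{i=1}^nE[X_iX_i^*]\preceq P\bS \label{cov}
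\end{align}
where $\bS\succ\bzero$ is fixed and $P>0$. A non-negative pair $(R_1,R_e)$
is achievable if there are codes with vanishing error probability and
\begin{align}
\liminf_{n\to\infty}\ \inf_{\bG^n}\frac1nH(W|Z^n)\ge R_e
\end{align}
The capacity-equivocation region $\cC(P\bS)$ is the closure of the set of
achievable pairs. The secrecy capacity is the supremum of the rates that are
reliably achievable with strong secrecy, i.e., with
$\sup_{\bG^n}I(W;Z^n)\to0$.

Let $\bL={\rm diag}(\lambda_1,\ldots,\lambda_r)$ contain the non-zero
eigenvalues of $\bH\bS\bH^*$, so that the legitimate user's capacity is
$C_Y=\beta\log|\bI+P\bL|$. We call an $r\times m$ matrix with orthonormal
columns a {\em frame}, and denote a uniformly distributed frame by $\bQ$. We
also define
\begin{align}
\kappa=\sum_{i=1}^{m}\sum_{j=1}^{d}\frac{1}{i+j-1}
\end{align}
In the following statements, $P\to\infty$ with $\bH,\bS,m$ fixed.

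\begin{Theo}\label{th_complex}
For the complex channel with $1\le m<r$, both the secrecy capacity and the
largest $R_e$ in $\cC(P\bS)$ are equal to
\begin{align}
d\log P+\log|\bL|-E\log|\bQ^*\bL\bQ|-\kappa+o(1) \label{cap_complex}
\end{align}
\end{Theo}

For the real channel and $k=(k_1,\ldots,k_r)$ with positive entries, let
\begin{align}
R_1(k)&=\frac12\sum_{i=1}^r\log\frac{1+P\lambda_i}{1+k_i}\\
R_e(k)&=R_1(k)-\frac12\max_{\cI\subset\{1,\ldots,r\},\,|\cI|=m}\
\sum_{i\in\cI}\log\frac{P\lambda_i}{k_i}
\end{align}
Let $\mathcal{R}^G(P\bS)$ be the union of the pairs $(R_1,R_e)$ satisfying
\begin{align}
0\le R_e\le R_1,\qquad R_1\le R_1(k),\qquad R_e\le R_e(k)
\end{align}
for some $k$ with $0<k_i\le P\lambda_i$.

\begin{Theo}\label{th_real}
For the real channel with $1\le m<r$, we have
$\mathcal{R}^G(P\bS)\subseteq\cC(P\bS)$, and the Hausdorff distance between
these two regions tends to zero. Both the secrecy capacity and the largest
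$R_e$ in $\cC(P\bS)$ are equal to
\begin{align}
\frac d2\log P+\frac12\sum_{i=1}^r\log\frac{\lambda_i}{1+a\lambda_i}
+\frac m2\log a+o(1) \label{cap_real}
\end{align}
where $a>0$ solves $\sum_i a\lambda_i/(1+a\lambda_i)=m$.
\end{Theo}

Sections~\ref{sec_ach}--\ref{sec_real} prove these theorems for the aligned
channel, in which $t=r$, $\bH=\bI$ and $\bS=\bL$.
Section~\ref{sec_general} reduces the general channel to the aligned one.

\subsection{Secrecy Capacity under a Power Constraint}

Both (\ref{cap_complex}) and (\ref{cap_real}) have the form
$\beta d\log P+\chi(\bS)+o(1)$, which defines $\chi$ in each case. The next
corollary, proved in Section~\ref{sec_general}, covers the constraint used
in~\cite{HY}.

\begin{Cor}\label{cor_power}
Let $1\le m<r$. If (\ref{cov}) is replaced by
$\frac1n\sum_iE\|X_i\|^2\le P$, then the secrecy capacity is
\begin{align}
\beta d\log P+\sup_{\bS\succ\bzero,\ \tr\bS=1}\chi(\bS)+o(1)
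\end{align}
\end{Cor}

For example, for the complex channel with $\bH=\bI$, the function $\chi$ is
unitarily invariant and concave (see Section~\ref{sec_outer}). Hence
$\bS=\bI/r$ is optimal, and the secrecy capacity is
$d\log(P/r)-\kappa+o(1)$. For $r=2$ and $m=1$, this is $\log(P/2)-1+o(1)$.

\section{Achievability for the Aligned Case}\label{sec_ach}

We use inputs of the form
\begin{align}
X=\sqrt P\,\bL^{1/2}\left[(\bI-\bD)^{1/2}V+\bD^{1/2}\xi\right]
\label{input}
\end{align}
where $V$ carries the data, $\xi$ is standard Gaussian artificial noise, and
the matrix $\bD$ is redrawn at random from time to time.

\begin{Lem}\label{lem_ach}
Let $\bD$ be a random Hermitian matrix with $\bzero\preceq\bD\preceq\bI$,
and let
\begin{align}
I_Y&=\beta\log|\bI+P\bL|-\beta E\log|\bI+P\bL^{1/2}\bD\bL^{1/2}|\\
I_Z&=\sup_{\bF}\left\{-\beta E\log|\bF^*\bD\bF|\right\}
\end{align}
where the supremum is over deterministic frames. Every pair with
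$0\le R_e\le R_1\le I_Y$ and $R_e\le I_Y-I_Z$ belongs to $\cC(P\bL)$, and
the secrecy capacity is at least $I_Y-I_Z$.
\end{Lem}

Lemma~\ref{lem_ach} is proved in Appendix~\ref{app_ach}. For the real
channel, we take the deterministic matrix
$\bD={\rm diag}(k_i/(P\lambda_i))$. The minimum of $|\bF^*\bD\bF|$ is the
product of the $m$ smallest eigenvalues of $\bD$. Thus $I_Y=R_1(k)$ and
$I_Y-I_Z=R_e(k)$, which gives the inclusion in Theorem~\ref{th_real}. The
choice $k_i=a\lambda_i$ achieves (\ref{cap_real}).

For the complex channel, we need the following identity, valid for every
fixed frame $\bF$:
\begin{align}
E\log|\bF^*\bQ\bQ^*\bF|=-\kappa \label{kappa_id}
\end{align}
To verify it, let $\bGam$ be an $r\times m$ matrix with independent standard
Gaussian entries, and take $\bQ=\bGam(\bGam^*\bGam)^{-1/2}$. The determinant
in (\ref{kappa_id}) is then $|\bF^*\bGam\bGam^*\bF|/|\bGam^*\bGam|$. By the
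Bartlett decomposition, the expected logarithms of the numerator and the
denominator are $\sum_{i=1}^m\psi(i)$ and $\sum_{i=1}^m\psi(d+i)$, where
$\psi$ is the digamma function. Their difference is $-\kappa$.

We now take $\bD=\theta\bQ\bQ^*$ with $0<\theta\le1$, and obtain
\begin{align}
I_Y=\log|\bI+P\bL|-E\log|\bI+\theta P\bQ^*\bL\bQ|,\qquad
I_Z=\kappa+m\log\frac1\theta
\end{align}
For $\theta=1$, the difference $I_Y-I_Z$ equals (\ref{cap_complex}). For
$\theta=b/P$ with $b$ fixed, it falls short of (\ref{cap_complex}) by only
$O(1/b)+o(1)$, while the total rate $I_Y$ stays within a constant of $C_Y$.

To see what hopping gains, let $\bL=\bI$. A deterministic $\bD$ has
$I_Z\ge-\frac mr\log|\bD|$. Optimizing over its eigenvalues gives
$I_Y-I_Z\le d\log P-\kappa_0+o(1)$, where
\begin{align}
\kappa_0=r\log r-m\log m-d\log d
=\int_0^m\!\!\int_0^d\frac{\dd x\,\dd y}{x+y}>\kappa
\end{align}
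and the last step is Jensen's inequality on each unit square. For $r=2$ and
$m=1$, the gain is a factor $4/e$ in power, or $1.68$~dB.

\section{An Outer Bound for the Aligned Case}\label{sec_outer}

In this section, we reduce both converse proofs to an extremal inequality
that involves no power constraint.

Let $\hb$ denote differential entropy minus the entropy of a standard
Gaussian vector of the same dimension, with $\hb=-\infty$ if there is no
density. A Gaussian vector with covariance matrix $\bA$ has
$\hb=\beta\log|\bA|$. Throughout, $N,N'$ are standard Gaussian vectors, and
they and all random frames are independent of $X$ and of each other. For $X$
of dimension $j$ and $0<v\le v'$, data processing gives
\begin{align}
0\le\hb(X+\sqrt{v'}N)-\hb(X+\sqrt vN)\le\beta j\log\frac{v'}{v}
\label{noise_change}
\end{align}

We call a random frame $\bF$ {\em regular} if its density with respect to
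the uniform distribution lies between two positive constants. For any random
frame and $\bA\succ\bzero$, let
\begin{align}
\Psi_{\bF}(\bA)=\beta\log|\bA|-\beta E\log|\bF^*\bA\bF|
\end{align}
This is an average of log-determinants of Schur complements of $\bA$. It is
therefore increasing and concave, and
$\Psi_{\bF}(c\bA)=\Psi_{\bF}(\bA)+\beta d\log c$.

A non-Gaussian input can lower the eavesdropper's output entropy through
structure that is too fine for the legitimate user to see. The following
lemma, proved in Appendix~\ref{app_proj}, shows that this effect disappears
at high power.

\begin{Lem}\label{lem_proj}
Let $\bF$ be regular and $\epsilon,\delta\in(0,1)$. There is a $P_0$ such
that, for all $P\ge P_0$ and all $X$ with $\bA=E[XX^*]$ finite,
\begin{align}
\hb(X+N)-\hb\big(\bF^*(X+\sqrt\epsilon N')\,\big|\,\bF\big)
\le\Psi_{\bF}\big(\bA+\delta(P+\tr\bA)\bI\big)+\delta \label{proj}
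\end{align}
\end{Lem}

The outer bound is as follows.

\begin{Lem}\label{lem_outer}
Let $\bF$ be regular and $\mu\ge0$. Suppose that
\begin{align}
\hb(\bF^*X|\bF)-(1+\mu)\hb(X+N)\le c \label{ext}
\end{align}
for every $X$ with a finite second moment. Then, uniformly over
$(R_1,R_e)\in\cC(P\bL)$,
\begin{align}
\mu R_1+R_e\le\mu C_Y+\Psi_{\bF}(P\bL)+c+o(1) \label{outer}
\end{align}
\end{Lem}

To prove Lemma~\ref{lem_outer}, fix $\epsilon,\delta\in(0,1)$ and
$P\ge P_0$. Let the $\bF_i$ be independent copies of $\bF$, and let
$\tilde Z_i=(\bF_i,\bF_i^*(X_i+\sqrt\epsilon N_i'))$. An infimum does not
exceed an average, and adding noise does not reduce equivocation. Hence
$\inf_{\bG^n}H(W|Z^n)\le H(W|\tilde Z^n)$.

The channel from $X$ to $(Y,\tilde Z)$ is memoryless, so we can
single-letterize as in~\cite{CK}. With $U_i=(Y^{i-1},\tilde Z_{i+1}^n)$,
Fano's inequality and telescoping give
\begin{align}
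nR_1-o(n)&\le I(W;Y^n)\le\sum_iI(W,U_i;Y_i)\\
nR_e-o(n)&\le I(W;Y^n)-I(W;\tilde Z^n)
=\sum_i\left[I(W;Y_i|U_i)-I(W;\tilde Z_i|U_i)\right]
\end{align}
Choose $i$ uniformly at random, and set $U=(i,U_i)$, $V=(U,W)$ and $X=X_i$.
The triple $(U,V,X)$ is independent of the frame and the noises at time $i$,
and $E[XX^*]\preceq P\bL$. Let $Y=X+N$ and $X'=X+\sqrt\epsilon N'$. Up to a
term that vanishes with $n$, the sum $\mu R_1+R_e$ is at most
\begin{align}
\mu\hb(Y)+\left[\hb(Y|U)-\hb(\bF^*X'|\bF,U)\right]
+\left[\hb(\bF^*X'|\bF,V)-(1+\mu)\hb(Y|V)\right] \label{three_terms}
\end{align}
The first term is at most $\mu C_Y$. For the second, we apply
Lemma~\ref{lem_proj} for each value of $U$. Concavity and monotonicity of
$\Psi_{\bF}$ then give the bound
\begin{align}
\Psi_{\bF}\big(P\bL+\delta P(1+\tr\bL)\bI\big)+\delta
\end{align}
Its excess over $\Psi_{\bF}(P\bL)$ does not depend on $P$, and vanishes with
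$\delta$. For the third term, we apply (\ref{ext}) to $X'$ for each value of
$V$, followed by (\ref{noise_change}). This gives the bound
$c+(1+\mu)\beta r\log(1+\epsilon)$. Since $\epsilon$ and $\delta$ are
arbitrary, Lemma~\ref{lem_outer} follows.

We note that it suffices to establish (\ref{ext}) for bounded $X$. Indeed,
let $X$ be unbounded, let $\mathcal E=\{\|X\|\le L\}$, and let
$\alpha=\Pr[\mathcal E^c]$. With $H_2$ denoting the binary entropy function,
\begin{align}
\hb(\bF^*X|\bF)&\le(1-\alpha)\hb(\bF^*X|\bF,\mathcal E)+H_2(\alpha)
+\alpha\beta m\log\frac{E\|X\|^2}{\alpha}\\
\hb(X+N)&\ge(1-\alpha)\hb(X+N|\mathcal E)
\end{align}
and the error terms vanish as $L\to\infty$. In the next two sections, we
therefore take $X$ to be bounded.

\section{Proof of Theorem~\ref{th_complex} for the Aligned Case}
\label{sec_complex}

The converse follows from Lemma~\ref{lem_outer} with $\bF=\bQ$, $\mu=0$ and
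$c=-\kappa$, once we prove the next extremal inequality.

\begin{Theo}\label{th_ext_complex}
For $1\le m<r$ and every random vector $X$ in $\mathbb C^r$ with a finite
second moment,
\begin{align}
\hb(\bQ^*X|\bQ)\le\hb(X+N)-\kappa
\end{align}
\end{Theo}

The constant is sharp. If $X$ is Gaussian with covariance matrix
$b\bF\bF^*$ for a fixed frame $\bF$, then by (\ref{kappa_id}) the two sides
are $m\log b-\kappa$ and $m\log(1+b)-\kappa$.

To prove Theorem~\ref{th_ext_complex}, we study the output entropy as a
function of the noise covariance matrix,
\begin{align}
u(\bSig)=\hb(X+\bSig^{1/2}N),\qquad\bSig\succ\bzero
\end{align}
We write $\partial_{\bB}$ for the derivative in the direction $\bB$.

\subsection{A Differential Inequality}

We start from the following formulas for real vectors. They are known, see
\cite{PP}, and the case $\bB=\bI$ underlies the proof of Costa's inequality
in~\cite{Villani}. Appendix~\ref{app_hess} contains a short derivation.

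\begin{Lem}\label{lem_hess}
Let $X$ be real and bounded. Let $\cH$ be the Hessian of the log-density of
$X+\bSig^{1/2}N$, evaluated at this random vector. Then $u$ is smooth,
$\bzero\preceq-E\cH\preceq\bSig^{-1}$, and for every symmetric $\bB$,
definite or not,
\begin{align}
\partial_{\bB}u=-\frac12E\tr(\bB\cH),\qquad
\partial_{\bB}^2u=-\frac12E\tr(\bB\cH\bB\cH)
\end{align}
\end{Lem}

We apply this lemma to $\mathbb C^r$, viewed as $\mathbb R^{2r}$. The real
covariance operator of the noise is $\bSig/2$. The symmetric real operator
$\cH$ can be written as $\cH z=2(\bM z+\bC\bar z)$, where $\bM$ is Hermitian
and $\bC=\bC^\top$. A complex linear map $\bA$ has real trace
$2\,{\rm Re}\tr\bA$, and an antilinear map has real trace zero. Hence, for
Hermitian $\bB$,
\begin{align}
\partial_{\bB}u=\tr(\bB\bJ),\qquad
\partial_{\bB}^2u=-E\left[\tr(\bB\bM\bB\bM)
+\tr(\bB\bC\bB^\top\bar{\bC})\right]
\end{align}
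where $\bJ=-E\bM$ satisfies $\bzero\preceq\bJ\preceq\bSig^{-1}$.

Let $\bB$ run over an orthonormal basis of the Hermitian matrices, so that
$\sum_{\bB}B_{ij}B_{kl}=\delta_{il}\delta_{jk}$. This implies
$\sum_{\bB}\bB\bM\bB=(\tr\bM)\bI$ and $\sum_{\bB}\bB\bC\bB^\top=\bC$.
Therefore
\begin{align}
\sum_{\bB}\partial_{\bB}^2u=-E\left[(\tr\bM)^2+\|\bC\|_F^2\right]
\le-(\tr\bJ)^2
\end{align}
by Jensen's inequality. Since $\partial_{\bI}u=\tr\bJ$, completing the
square gives
\begin{align}
\frac12\sum_{\bB}\partial_{\bB}^2u+d\,\partial_{\bI}u\le\frac{d^2}{2}
\label{diff_ineq}
\end{align}
The right-hand side does not depend on the distribution of $X$.

\subsection{A Random Path of Channels}

We integrate (\ref{diff_ineq}) along a Brownian motion on positive definite
matrices. Such processes are classical, see~\cite{NRW} for the real case,
and we derive the properties that we need.

Let $\bW_s$ be an $r\times r$ matrix of independent complex Brownian
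motions, each with variance $s/2$. Let $\bA_s$ solve the linear It\^o
equation
\begin{align}
\dd\bA_s=\bA_s\,\dd\bW_s+\left(\frac d2-\frac r4\right)\bA_s\,\dd s,
\qquad\bA_0=\bI
\end{align}
The solution exists and is invertible at all times. We set
$\bSig_s=\bA_s\bA_s^*$. Since $\dd\bW\,\dd\bW^*=\frac r2\bI\,\dd s$, we have
\begin{align}
\dd\bSig_s=\bA_s\left(\dd\mathcal B_s+d\,\bI\,\dd s\right)\bA_s^*
\end{align}
where $\mathcal B_s=\bW_s+\bW_s^*$ is a standard Brownian motion on the
Hermitian matrices. The distribution of $\bW$, and hence that of $\bSig_s$,
is invariant under unitary conjugation.

For invertible $\bA$, the function $\bSig\mapsto u(\bA\bSig\bA^*)$ equals,
up to a constant, the function $u$ of the input $\bA^{-1}X$. Thus it
satisfies (\ref{diff_ineq}), and its gradient at $\bSig=\bI$ lies between
$\bzero$ and $\bI$. By It\^o's formula, the drift of $u(\bSig_s)$ is at most
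$d^2/2$, and its stochastic part has a bounded integrand.

For comparison, let $b_j(\bSig)$ be the log-determinant of the leading
$j\times j$ block of $\bSig$, with $b_0=0$. At $\bSig=\bI$, the first two
derivatives of $b_j(\bA\bSig\bA^*)$ in the direction $\bB$ are
$\tr(\bPi\bB)$ and $-\tr(\bPi\bB\bPi\bB)$, where $\bPi$ is the orthogonal
projection onto the span of the first $j$ columns of $\bA^*$. The second
derivatives sum to $-j^2$ over the basis. Hence
\begin{align}
b_j(\bSig_s)=\left(dj-\frac{j^2}{2}\right)s+\mathcal M_s^{(j)}
\label{minors}
\end{align}
where $\mathcal M^{(j)}$ is a zero-mean martingale with variance $js$. For
$j=d$, the drift is exactly $d^2/2$. We conclude that, for all $s\ge0$,
\begin{align}
E\left[u(\bSig_s)-b_d(\bSig_s)\right]\le u(\bI)=\hb(X+N)
\label{supermart}
\end{align}

\subsection{The End of the Path}

By unitary invariance, we may take
$\bSig_s=\bU\,{\rm diag}(\sigma_1,\ldots,\sigma_r)\bU^*$, where
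$\sigma_1\ge\cdots\ge\sigma_r$ and $\bU$ is a uniformly distributed unitary
matrix. Let $\bQ$ consist of the last $m$ columns of $\bU$. The noise
components along the columns of $\bU$ are independent, so the chain rule
gives, for each realization,
\begin{align}
u(\bSig_s)\ge\hb(\bQ^*X)+\log(\sigma_1\cdots\sigma_d) \label{u_lower}
\end{align}
Let $\zeta_j$ be the squared modulus of the leading $j\times j$ minor of
$\bU$, with $\zeta_0=1$. By the Cauchy--Binet formula, $\exp b_j(\bSig_s)$
is a convex combination of products of $j$ eigenvalues, in which
$\sigma_1\cdots\sigma_j$ has weight $\zeta_j$. Therefore
\begin{align}
\log\zeta_j\le b_j(\bSig_s)-\log(\sigma_1\cdots\sigma_j)&\le0
\label{cb_1}\\
b_d(\bSig_s)-\log(\sigma_1\cdots\sigma_d)
&\le\log\left(\zeta_d+\frac{\sigma_{d+1}}{\sigma_d}\right) \label{cb_2}
\end{align}
Combining (\ref{supermart}), (\ref{u_lower}) and (\ref{cb_2}), we get, for
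any $\epsilon\in(0,1)$,
\begin{align}
\hb(\bQ^*X|\bQ)-\hb(X+N)
&\le E\log\left(\zeta_d+\frac{\sigma_{d+1}}{\sigma_d}\right)\\
&\le E\log(\zeta_d+\epsilon)
+\Pr\left[\frac{\sigma_{d+1}}{\sigma_d}>\epsilon\right]\log\frac2\epsilon
\label{almost}
\end{align}
It remains to show that the eigenvalues separate. By (\ref{cb_1}) and
(\ref{minors}),
\begin{align}
\log\frac{\sigma_{d+1}}{\sigma_d}
\le-s+\mathcal M_s^{(d+1)}-2\mathcal M_s^{(d)}+\mathcal M_s^{(d-1)}
-\log(\zeta_{d+1}\zeta_{d-1})
\end{align}
The martingale terms have variance $O(s)$. The last term is finite almost
surely, and its distribution does not depend on $s$. Hence the probability
in (\ref{almost}) vanishes as $s\to\infty$. Letting $\epsilon\to0$ leaves
$E\log\zeta_d$. This equals $-\kappa$, by (\ref{kappa_id}) with $m$ and $d$
interchanged. This proves Theorem~\ref{th_ext_complex}, and with it
Theorem~\ref{th_complex} for the aligned case.

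To summarize, one choice of drift does two things. It makes the largest
possible drift of the output entropy equal to the drift for strong
artificial noise of rank $m$. It also makes exactly $d$ noise eigenvalues
grow and the other $m$ decay, so that the legitimate user turns into a
noiseless eavesdropper with $m$ antennas.

\section{Proof of Theorem~\ref{th_real} for the Aligned Case}
\label{sec_real}

In the real case, we adapt the eavesdropper to the boundary point under
consideration. We first describe the boundary of $\mathcal R^G(P\bL)$.

\subsection{The KKT Conditions}

For $\eta\in(0,\infty]$, consider the problem
\begin{align}
\max_{k_1,\ldots,k_r>0}R_e(k)\qquad{\rm s.t.}\qquad
\frac12\sum_i\log(1+k_i)\le\eta \label{program}
\end{align}
The constraint says that $R_1(k)\ge C_Y-\eta$. The power $P$ enters the
objective only through an additive constant.

\begin{Lem}\label{lem_kkt}
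Problem (\ref{program}) has a solution $k$. There are $a>0$ and $\mu\ge0$,
with $\mu=0$ unless the constraint is tight, such that the numbers
$\tau_i=(1+\mu)k_i/(1+k_i)$ satisfy
\begin{align}
0<\tau_i\le1,\qquad\sum_i\tau_i=m \label{tau}
\end{align}
and $k_i\le a\lambda_i$ for all $i$, with equality whenever $\tau_i<1$.
\end{Lem}

To prove this lemma, set $x_i=\log k_i$. Up to a constant, $-2R_e(k)$ equals
\begin{align}
\sum_i\log(1+e^{x_i})+\max_{\tau}\sum_i\tau_i(\log\lambda_i-x_i)
\end{align}
where the maximum is over $\tau\in[0,1]^r$ with $\sum_i\tau_i=m$. This
function is convex. Taking $\tau_i=m/r$ shows that it tends to infinity with
$\|x\|$, so a solution exists. The constraint is convex and strictly
feasible. The KKT conditions therefore provide a multiplier $\mu$ and a
maximizing $\tau$ with $\tau_i=(1+\mu)k_i/(1+k_i)$. All $\tau_i$ are
positive. Hence an index with $\tau_i<1$ must have the smallest value of
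$\lambda_i/k_i$, since otherwise moving weight to it would increase the sum.
We define $1/a$ to be this smallest value.

\subsection{The Least Favorable Eavesdropper}

\begin{Theo}\label{th_ext_real}
Let $\bK={\rm diag}(k_1,\ldots,k_r)\succ\bzero$ and $\mu\ge0$ be such that
$\tau_i=(1+\mu)k_i/(1+k_i)$ satisfy (\ref{tau}). There is a real random
frame $\bF$, whose range contains the $i$th coordinate vector whenever
$\tau_i=1$, such that every $X$ in $\mathbb R^r$ with a finite second moment
satisfies
\begin{align}
\hb(\bF^\top X|\bF)-(1+\mu)\hb(X+N)
\le\frac12E\log|\bF^\top\bK\bF|-\frac{1+\mu}{2}\log|\bI+\bK|
\label{ext_real}
\end{align}
Equality holds if $X$ is Gaussian with covariance matrix $\bK$.
\end{Theo}

This inequality is similar in spirit to Samorodnitsky's comparison of noise
with random coordinate projections on the Boolean cube~\cite{Sam}. To prove
it, let $\tilde X=\bK^{-1/2}X$, and for $\bzero\prec\bT\prec\bI$ define
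\begin{align}
w(\bT)=\hb\big(\bT^{1/2}\tilde X+(\bI-\bT)^{1/2}N\big)
=\hb\big(\tilde X+(\bT^{-1}-\bI)^{1/2}N\big)+\frac12\log|\bT|
\end{align}
With $\bT_0={\rm diag}(\tau_1,\ldots,\tau_r)$, the legitimate user
corresponds to
\begin{align}
w\left(\frac{\bT_0}{1+\mu}\right)=\hb(X+N)-\frac12\log|\bI+\bK|
\label{w_legit}
\end{align}
Let $\bB$ be symmetric and $\bC=\bT^{-1}\bB\bT^{-1}$. The first two
derivatives of $\bT^{-1}$ in the direction $\bB$ are $-\bC$ and
$2\bC\bT\bC$. Lemma~\ref{lem_hess}, applied to $\tilde X$, gives
\begin{align}
\partial_{\bB}^2w
&=-\frac12E\tr(\bC\cH\bC\cH)-E\tr(\bC\bT\bC\cH)-\frac12\tr(\bC\bT\bC\bT)\\
&=-\frac12E\tr(\bB\bM\bB\bM) \label{w_hess}
\end{align}
where $\bM=\bT^{-1}(\cH+\bT)\bT^{-1}$ is symmetric. We draw two conclusions
from (\ref{w_hess}).

First, (\ref{w_hess}) is non-positive for $\bB\succeq\bzero$, so $w(x\bT)$
is concave in $x\in(0,1]$. Moreover, $w(x\bT)\ge\frac12\log|\bI-x\bT|$,
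which tends to zero as $x\to0$. It follows that
\begin{align}
w(\bT)\le(1+\mu)\,w\left(\frac{\bT}{1+\mu}\right) \label{ray}
\end{align}

Second, for orthonormal vectors $v_1,v_2$, let
$\bB_1=v_1v_1^\top-v_2v_2^\top$ and $\bB_2=v_1v_2^\top+v_2v_1^\top$. With
$M_{ij}=v_i^\top\bM v_j$, the corresponding traces in (\ref{w_hess}) are
$M_{11}^2+M_{22}^2-2M_{12}^2$ and $2M_{11}M_{22}+2M_{12}^2$. Hence
\begin{align}
\partial_{\bB_1}^2w+\partial_{\bB_2}^2w=-\frac12E(M_{11}+M_{22})^2\le0
\label{superharm}
\end{align}
That is, $w$ is superharmonic on every plane parallel to $\bB_1$ and
$\bB_2$.

We now construct a random path in
$\mathcal T=\{\bT:\bzero\preceq\bT\preceq\bI,\ \tr\bT=m\}$, starting at
$\bT_0$. Suppose that the current matrix $\bT$ is not a projection. Since
its trace is an integer, it has at least two eigenvalues in $(0,1)$. Let
$v_1,v_2$ be corresponding orthonormal eigenvectors. The set of $(x,y)$ with
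$\bT+x\bB_1+y\bB_2\in\mathcal T$ is a closed disc with the origin in its
interior. We move to a random point of its boundary, drawn from the harmonic
measure seen from the origin.

Each step reduces the number of eigenvalues in $(0,1)$, and preserves the
eigenvectors with eigenvalue $1$. After at most $r$ steps, we reach a
projection $\tilde{\bF}\tilde{\bF}^\top$, where $\tilde{\bF}$ is a random
frame whose distribution does not depend on $X$.

For $0<\epsilon<1/2$, write $\bT^\epsilon=\epsilon\bI+(1-2\epsilon)\bT$. The
function $\bT\mapsto w(\bT^\epsilon)$ is smooth on $\mathcal T$. By
(\ref{superharm}), its expectation does not increase at any step. Together
with (\ref{ray}), this gives
\begin{align}
E\,w\big((\tilde{\bF}\tilde{\bF}^\top)^\epsilon\big)\le w(\bT_0^\epsilon)
\le(1+\mu)\,w\left(\frac{\bT_0^\epsilon}{1+\mu}\right)
\end{align}
By the chain rule, as in (\ref{u_lower}), the left-hand side is at least
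$\hb(\tilde{\bF}^\top\tilde X|\tilde{\bF})+\frac r2\log(1-\epsilon)$. We let
$\epsilon\to0$ and use (\ref{w_legit}) to obtain
\begin{align}
\hb(\tilde{\bF}^\top\bK^{-1/2}X|\tilde{\bF})
\le(1+\mu)\left[\hb(X+N)-\frac12\log|\bI+\bK|\right] \label{ext_tilde}
\end{align}
Finally, let
$\bF=\bK^{-1/2}\tilde{\bF}(\tilde{\bF}^\top\bK^{-1}\tilde{\bF})^{-1/2}$. The
left-hand side of (\ref{ext_tilde}) equals
$\hb(\bF^\top X|\bF)-\frac12E\log|\bF^\top\bK\bF|$. Since $\bK$ is diagonal,
the ranges of $\bF$ and $\tilde{\bF}$ contain the same coordinate vectors.
This proves Theorem~\ref{th_ext_real}.

\subsection{Converse}

Fix $\eta$. Take $k,\mu,a$ from Lemma~\ref{lem_kkt} and $\bF$ from
Theorem~\ref{th_ext_real}, and let $\cI_1=\{i:\tau_i=1\}$. The range of
$\bF$ is the sum of the coordinate subspace indexed by $\cI_1$ and a
subspace of the remaining coordinates, on which $\bK=a\bL$. Since
$\lambda_i/k_i\ge1/a$ for all $i$, we have almost surely
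\begin{align}
\frac{|\bF^\top\bL\bF|}{|\bF^\top\bK\bF|}
=a^{|\cI_1|-m}\prod_{i\in\cI_1}\frac{\lambda_i}{k_i}
=\max_{|\cI|=m}\prod_{i\in\cI}\frac{\lambda_i}{k_i} \label{equalizer}
\end{align}

The frame $\bF$ need not be regular. We replace it by $\bO\bF$, where $\bO$
is an independent random orthogonal matrix with a continuous positive
density. This frame is regular. It satisfies (\ref{ext}) with $c$ equal to
the right-hand side of (\ref{ext_real}), because we can apply
(\ref{ext_real}) to $\bO^\top X$ for each value of $\bO$. The difference
$\Psi_{\bO\bF}(P\bL)-\Psi_{\bF}(P\bL)$ does not depend on $P$, and is as
small as we wish if $\bO$ is concentrated near $\bI$. Hence
Lemma~\ref{lem_outer} and (\ref{equalizer}) give
\begin{align}
\mu R_1+R_e\le\mu R_1(k)+R_e(k)+o(1)
\end{align}
uniformly over $\cC(P\bL)$. Either $\mu=0$ or $R_1(k)=C_Y-\eta$. In both
cases,
\begin{align}
R_1\ge C_Y-\eta\quad\Longrightarrow\quad R_e\le R_e(k)+o(1)
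\label{implication}
\end{align}
For $\eta=\infty$, we have $\mu=0$. Then all $\tau_i<1$, so
$k_i=a\lambda_i$, and (\ref{tau}) is the equation for $a$ in
Theorem~\ref{th_real}. This proves (\ref{cap_real}). We denote this solution
by $k^\infty$, and let $\eta_\infty=\frac12\sum_i\log(1+k_i^\infty)$.

It remains to bound the Hausdorff distance. Fix $\delta>0$, and let
$(R_1,R_e)\in\cC(P\bL)$, so that $R_1\le C_Y$. If $C_Y-R_1\ge\eta_\infty$,
choose $\eta=\infty$. Otherwise, let $\eta$ be the smallest multiple of
$\delta$ that exceeds $C_Y-R_1$. Only finitely many values of $\eta$ can
occur, and this finite set does not depend on $P$. By (\ref{implication}),
for all large $P$, the corresponding $k$ satisfies
\begin{align}
R_1\le R_1(k)+\delta,\qquad R_e\le R_e(k)+\delta
\end{align}
as well as $k_i\le P\lambda_i$ and $0\le R_e(k)\le R_1(k)$. Thus the pair
$(\min\{R_1,R_1(k)\},\min\{R_e,R_e(k)\})$ lies in $\mathcal R^G(P\bL)$, and
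is within $\delta$ of $(R_1,R_e)$ in each coordinate. This proves
Theorem~\ref{th_real} for the aligned case.

\section{Proofs for the General Case}\label{sec_general}

Write $\bH\bS\bH^*=\bU\bL\bU^*$, where $\bU$ has $r$ orthonormal columns.
Given a code for (\ref{ch_Y})--(\ref{ch_Z}), let $X^\circ=\bU^*\bH X$. This
input satisfies the covariance constraint $P\bL$, and
$\bU^*Y=X^\circ+\bU^*N$ is a sufficient statistic for the legitimate user.
Any $m$ linear functions of $X^\circ$ are also linear functions of $X$.
Hence we obtain a code for the aligned channel that is at least as good.

Conversely, given a code for the aligned channel, we send
$X=\bS\bH^*\bU\bL^{-1}X^\circ$. Then $\bU^*\bH X=X^\circ$, and the
eavesdropper sees at most $m$ linear functions of $X^\circ$ per channel use.
The constraint (\ref{cov}) holds because
$\bS^{1/2}\bH^*\bU\bL^{-1}\bU^*\bH\bS^{1/2}$ is an orthogonal projection.
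The two channels thus have the same region and the same secrecy capacity,
which completes the proofs of Theorems~\ref{th_complex} and~\ref{th_real}.

The lower bound in Corollary~\ref{cor_power} is now immediate. For the upper
bound, fix $\delta>0$. By compactness, there are finitely many matrices
$\bS_j\succ\bzero$ of trace one such that every positive semi-definite
matrix of trace at most one is dominated by some $(1+\delta)\bS_j$. A
sequence of codes that meets the power constraint therefore meets the
covariance constraint $(1+\delta)P\bS_j$, for some $j$, along a subsequence
of block lengths. Our converse applies to this subsequence. It bounds the
rate by $\beta d\log((1+\delta)P)+\max_j\chi(\bS_j)+o(1)$, and $\delta$ is
arbitrary.

\section{Conclusions}

We considered the Gaussian MIMO wiretap channel with a known legitimate
channel of rank $r$ and an arbitrarily varying, noiseless eavesdropper with
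$m<r$ antennas. We determined its secrecy capacity up to a term that
vanishes at high power. For real channels, we determined the entire
capacity-equivocation region to the same accuracy. Gaussian artificial noise
is asymptotically optimal in both cases, with a fixed covariance matrix over
the reals and with a randomly hopping one of rank $m$ over the complex
numbers. We have not determined the capacity at finite power. For complex
channels, the exact equivocation at a fixed rate loss from $C_Y$ also
remains open.

\appendix

\section{Proof of Lemma~\ref{lem_ach}}\label{app_ach}

We use soft covering with a doubly exponential concentration bound, in the
manner of~\cite{GCP}, and quantize the eavesdropper's states as
in~\cite{HY}. Pairs with $R_e=0$ are achieved by ordinary channel codes.
Since the region is closed, we may assume $0<R_e\le R_1<I_Y$ and
$R_e<I_Y-I_Z$. Choose $R'>I_Z$ with $R_1\le R_e+R'<I_Y$.

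We first pass to a finite input alphabet. Reduce $P$ slightly, to leave
slack in the covariance constraint. Replace $\bD$ by $(1-\nu)\bD+\nu\bI$ for
a small $\nu>0$. This does not increase $I_Z$, and changes $I_Y$ little. The
integrands in $I_Y$ and $I_Z$ are now uniformly continuous in $(\bD,\bF)$,
so we may quantize $\bD$ to finitely many values, say $K$. Let the entries
of $V$ be independent normalized sums of many BPSK symbols, or QPSK symbols
in the complex case. Then $V$ has finite support, zero mean and identity
covariance matrix. By the central limit theorem and the lower semicontinuity
of mutual information, the input (\ref{input}) gives $I(V;Y|\bD)>R_e+R'$ if
these approximations are fine enough. They also preserve $R'>I_Z$.

Whatever $\bG_i$ is, $\bG_iX_i$ is a function of $\bF_i^*(P\bL)^{-1/2}X_i$
for some frame $\bF_i$. We give this vector to the eavesdropper and call it
$Z_i$. Given $\bD$, it has identity covariance matrix, so the maximum
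entropy bound yields $I(V;Z_i|\bD)\le I_Z$.

Hold $\bD$ fixed for $\ell$ channel uses, and regard
$\Omega=(\bD,V_1,\ldots,V_\ell)$, with independent components, as one symbol
from a finite alphabet. For large $\ell$,
\begin{align}
I(\Omega;Y^\ell)>\ell(R_e+R'),\qquad
\sup_{\bF^\ell}I(\Omega;Z^\ell)\le\log K+\ell I_Z<\ell R' \label{super}
\end{align}
The hopping pattern is thus a part of the codeword, and no shared randomness
is needed.

Draw independent codewords of $n/\ell$ i.i.d.\ symbols $\Omega$, indexed by
$(w,l)$ with $w\le e^{nR_e}$ and $l\le L=e^{nR'}$. With probability tending
to one, the codebook satisfies the covariance constraint and allows the
legitimate user to decode $(w,l)$ with vanishing average error probability.

Fix $w$ and $\bF^n$. Let $p_l$ be the density of $Z^n$ given the codeword
$(w,l)$, let $q$ be its density under i.i.d.\ symbols, and let
$\Delta=\|\frac1L\sum_lp_l-q\|_1$. Split each $p_l$ according to whether
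$p_l/q$ exceeds $Le^{-n\gamma}$. Bounding the first part by its mass and the
second by its pointwise variance gives
\begin{align}
E\Delta\le2\Pr[\imath>n(R'-\gamma)]+e^{-n\gamma/2}
\end{align}
where $\imath$ is the information density between the codeword and $Z^n$. It
is a sum of independent terms $\imath_j$. These are uniformly bounded above,
because the input alphabet is finite, and they satisfy $Ee^{-\imath_j}\le1$.
For small $\gamma>0$, the Chernoff bound and (\ref{super}) therefore show
that $E\Delta$ is exponentially small, uniformly in $\bF^n$.

Changing one codeword changes $\Delta$ by at most $2/L$. McDiarmid's
inequality gives
\begin{align}
\Pr\left[\Delta>E\Delta+L^{-1/4}\right]\le\exp(-\sqrt L/2)
\end{align}
We take a union bound over all $w$, and over the $e^{O(n^2)}$ sequences
$\bF^n$ whose entries lie in an $e^{-n}$-net of the frames. Given the
codeword, the $Z_i$ are independent Gaussian vectors. Their means and
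covariance matrices are Lipschitz in $\bF_i$, and the covariance matrices
dominate $\nu\bI$. Rounding $\bF^n$ to the net thus changes $\Delta$ by
$O(ne^{-n})$.

Consequently, there is a reliable codebook that meets the covariance
constraint, and for which $\Delta$ is exponentially small for all $w$ and
all $\bF^n$. For uniform indices, the continuity bound for entropy
\cite[Lemma~2.7]{CK_book} shows that the mutual information between $w$ and
$Z^n$ vanishes, uniformly in $\bF^n$. Sending $w$ with a random $l$ proves
the claim about the secrecy capacity. Using a part of $l$ of rate $R_1-R_e$
as a public message, as in~\cite{EU}, achieves $(R_1,R_e)$.

\section{Proof of Lemma~\ref{lem_proj}}\label{app_proj}

We first show that random projections smooth out a density. The argument is
the Fourier-analytic one used for projection theorems, see~\cite{Mattila}.
For a density $p$ in dimension $r$, let $p_{\bQ}$ be its image under
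$\bQ^*$. Fix $B_0$, and define
\begin{align}
\omega(x)=\sup_p\ \sup_{\|v\|\le x}E\,\|p_{\bQ}(\cdot-v)-p_{\bQ}\|_1
\end{align}
where $p$ ranges over the densities with second moment at most $B_0$ and
entropy at least $-B_0$. We claim that
\begin{align}
\lim_{x\to0}\omega(x)=0 \label{omega}
\end{align}

The inequality $-p\log p\le p\|y\|^2+e^{-1-\|y\|^2}$ shows that
$\int p\log^+p$ is bounded on this class. Let $f$ be the restriction of $p$
to $\{y:\|y\|\le L,\ p(y)\le L\}$. By Markov's inequality,
$\|p-f\|_1=O(1/\log L)$, uniformly in $p$. Moreover, $\|f\|_2^2\le L$, and
the Fourier transform satisfies $|\hat f|\le1$.

The Fourier transform of $f_{\bQ}$ at $z$ is $\hat f(\bQ z)$, and $\bQ z$ is
uniform on the sphere of radius $\|z\|$. Plancherel's theorem, the bound
$|e^{ix}-1|^2\le2|x|$, and polar coordinates give
\begin{align}
E\,\|f_{\bQ}(\cdot-v)-f_{\bQ}\|_2^2
\le c_1\|v\|\int|\hat f(y)|^2\|y\|^{1-2\beta d}\,\dd y
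\le c_2\|v\|(1+L)
\end{align}
where $c_1,c_2$ depend only on the dimensions. The last step holds because
$\|y\|^{1-2\beta d}$ is integrable on the unit ball of real dimension
$2\beta r$, and is at most one outside it. Since $f_{\bQ}$ is supported in a
ball of radius $L$, the Cauchy--Schwarz inequality gives
$\omega(x)\le c(L)\sqrt x+O(1/\log L)$. This proves (\ref{omega}).

We now prove the lemma. Let $Y=X+N$, $X'=X+\sqrt\epsilon N'$ and
$\rho=P+\tr\bA$, and assume $P\ge1/\delta$. The left-hand side of
(\ref{proj}) is $a_1+a_2$, where
\begin{align}
a_1=\hb(Y)-\hb(\bF^*Y|\bF),\qquad a_2=\hb(\bF^*Y|\bF)-\hb(\bF^*X'|\bF)
\end{align}
The term $a_1$ is the conditional entropy of the remaining $d$ coordinates
of $Y$ given $\bF^*Y$. The maximum entropy bound and (\ref{noise_change})
give
\begin{align}
a_1\le\Psi_{\bF}(\bA+\bI)\le\Psi_{\bF}(\bA+\delta\rho\bI),\qquad
a_2\le\beta m\log\frac1\epsilon \label{a_bounds}
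\end{align}
Since $\bF$ is regular, its distribution is a mixture in which the uniform
distribution has some weight $\gamma>0$. Choose $B$ such that
$\gamma dB/r=\beta m\log(1/\epsilon)+\beta d\log(1/\delta)$. We distinguish
two cases.

Suppose first that $\hb(Y)\le\beta r\log\rho-B$. Han's inequality
\cite[Theorem~17.6.1]{CT}, applied in a uniformly random basis, gives
$\hb(\bQ^*Y|\bQ)\ge\frac mr\hb(Y)$. For the other component of the mixture,
we use the maximum entropy bound with $\bA+\bI\preceq\rho\bI$. Hence
$a_1\le\beta d\log\rho-\gamma dB/r$, and
\begin{align}
a_1+a_2\le\beta d\log(\delta\rho)\le\Psi_{\bF}(\bA+\delta\rho\bI)
\end{align}

Suppose next that $\hb(Y)>\beta r\log\rho-B$. By (\ref{noise_change}), the
density of $X'/\sqrt\rho$ belongs to the class above, with a constant $B_0$
that does not depend on $X$ or $P$. Let $p_{\bF}$ and $q_{\bF}$ be the
densities of $\bF^*X'$ and $\bF^*Y$ given $\bF$. Let $\Theta,\Theta'$ be
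independent $m$-dimensional Gaussian vectors with covariance matrix
$(1-\epsilon)\bI$. Then $q_{\bF}=E_{\Theta'}\,p_{\bF}(\cdot-\Theta')$, and
\begin{align}
a_2=I(\Theta;\bF^*X'+\Theta|\bF)
=E\,D\big(p_{\bF}(\cdot-\Theta)\,\big\|\,q_{\bF}\big)
\end{align}
Comparing the two Gaussian kernels shows that
\begin{align}
\frac{p_{\bF}(z-v)}{q_{\bF}(z)}\le
M(v)=\epsilon^{-\beta m}\exp\left(\frac{\beta\|v\|^2}{1-\epsilon}\right)
\end{align}
If two densities satisfy $p\le Mq$, then $p\log(p/q)\le(1+\log M)(p-q)$
wherever $p>q$, and hence $D(p\|q)\le(1+\log M)\|p-q\|_1$. With $c_{\bF}$
denoting an upper bound on the density of $\bF$, we obtain
\begin{align}
a_2\le c_{\bF}\,E\left[(1+\log M(\Theta))\,
\omega\left(\frac{\|\Theta-\Theta'\|}{\sqrt P}\right)\right]
\end{align}
This bound does not depend on $X$. Since $\omega\le2$, it vanishes as
$P\to\infty$, by (\ref{omega}) and dominated convergence. Thus
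$a_2\le\delta$ for all large $P$, and (\ref{a_bounds}) gives (\ref{proj}).

\section{Proof of Lemma~\ref{lem_hess}}\label{app_hess}

Let $p$ be the density of $X+\bSig^{1/2}N$, and $g=\log p$. Up to a term
that does not depend on $y$,
\begin{align}
g(y)=-\frac12y^\top\bSig^{-1}y
+\log E\exp\left(y^\top\bSig^{-1}X-\frac12X^\top\bSig^{-1}X\right)
\end{align}
Since $X$ is bounded, all derivatives of $g$ grow at most polynomially and
$p$ has Gaussian tails, locally uniformly in $\bSig$. This justifies the
differentiations and integrations by parts below. The second term of $g$ is
convex in $y$, so $\cH\succeq-\bSig^{-1}$. The matrix $-E\cH$ is a Fisher
information matrix, and is therefore positive semi-definite.

Let $\cD=\frac12\tr(\bB\nabla^2)$ and $\phi=\frac12\nabla g^\top\bB\nabla g$.
The heat equation gives $\partial_{\bB}p=\cD p$ and
$\partial_{\bB}g=\cD g+\phi$. Hence
\begin{align}
\partial_{\bB}u=-\int p\,\cD g=\int p\,\phi
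\end{align}
which is the first formula. We differentiate again, and use
$\int\nabla p^\top\bB\nabla\phi=-2\int p\,\cD\phi$ to get
\begin{align}
\partial_{\bB}^2u
=\int p\,\cD\phi+\int p\,\nabla g^\top\bB\nabla(\cD g+\phi)
=-\int p\left(\cD\phi-\nabla g^\top\bB\nabla\cD g\right)
\end{align}
By the product rule, the expression in the last parentheses equals
$\frac12\tr(\bB\nabla^2g\,\bB\nabla^2g)$, which gives the second formula.

\end{document}
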